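# SHARP SWITCHING TOLERANCES FOR THE ABSOLUTE VALUE EQUATION WITH A RANDOM SOLUTION

Claude

*Autonomous unpublished manuscript*

*The two-step algorithm of Esmaeili, Mirzapour and Mahmoodabadi for $Ax-|x|=b$ takes fixed point steps until the residual is at most $\alpha$ and then switches to a modified Newton iteration. We count the steps from the switch to the exact solution. The solution is uniformly distributed on $[-1,1]^n$, and we take the worst case over fixed matrices with $\|A^{-1}\|<1/4$ and over switching points. If $\alpha=n^{-\gamma}$ with $0\le\gamma<1$, the modified iteration needs $\Theta(\log n)$ steps with high probability. The ordinary generalized Newton method does much better. For constant $\alpha$ it needs $\Theta(\sqrt{\log n})$ steps. For each fixed $N$, the largest tolerance for which it needs at most $N$ steps is $n^{-\gamma_N}$ up to logarithmic factors. We determine all these exponents; they begin $1,\ 2/3,\ 1/2,\ 3/8,\ 3/10,\ 1/4$.*

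**Keywords:** Absolute value equation, Generalized Newton method, Two-step iterative algorithm, Finite termination, Lower bounds.

**MSC2010:** 90C33, 49M15, 65H10, 60B20.

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$f(x)=Ax-|x|-b=0, \tag{1}$$

where $A\in R^{n\times n}$ and $b\in R^n$. Norms are Euclidean unless marked otherwise. If $\|A^{-1}\|<1$, then (1) has a unique solution $x^*$ [8]. With $D(x)=\mathrm{diag}(\mathrm{sign}(x))$, the generalized Newton method of Mangasarian [7] is

$$x^{j+1}=(A-D(x^j))^{-1}b. \tag{2}$$

Esmaeili, Mirzapour and Mahmoodabadi [3] proposed to run the iteration $x\mapsto x-A^{-1}f(x)$ until $\|f(x)\|\le\alpha$, and then to switch to

$$y^j=x^j-A^{-1}f(x^j),\qquad x^{j+1}=x^j-(A-D(y^j))^{-1}f(x^j). \tag{3}$$

They proved linear convergence for $\|A^{-1}\|<1/4$, and they tested the algorithm with $\alpha=10^{-2}$ and with $x^*$ drawn uniformly from $[-1,1]^n$. The first stage uses a single factorization, whereas every later step may need a new one. We therefore ask how the number of later steps depends on $\alpha$.

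Method (2) converges linearly when $\|A^{-1}\|<1/3$ [1,5]. Step bounds linear in $n$ are known under maximum-norm or $M$-matrix conditions [6,9]; see also [2] for single-flip rules. Methods of this type finish in one step sufficiently near the solution [4]. For a random solution, these facts give one step if $n\alpha\to0$ and $O(\log n)$ steps for $\alpha\le1$. Randomness was used in a similar way to analyse the termination of interior point methods in [11]. In function spaces, the scarcity of nearly degenerate points gives a superlinear order when the operator is smoothing [14]. We assume no smoothing, and we know of no earlier improvement of the two bounds above for general matrices.

We keep the hypothesis and the random solution of [3], but allow every matrix. Let $\mathcal A_n$ be the set of invertible matrices with $\|A^{-1}\|<1/4$. First fix $A\in\mathcal A_n$ and $0<\alpha\le1$. Then draw $x^*$ uniformly from $[-1,1]^n$ and put $b=Ax^*-|x^*|$. Let $\nu_{GN}(A,\alpha)$ and $\nu_{TS}(A,\alpha)$ be the largest numbers of steps that (2) and (3), respectively, take to reach $x^*$ from a point with $\|f(x^0)\|\le\alpha$. Every such point is a possible switching point, since the algorithm of [3] accepts any start. Arithmetic is exact. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly over $\mathcal A_n$ in the upper bounds.

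We prove three results. In each, the upper bound holds w.h.p. for every $A\in\mathcal A_n$, and the lower bound holds w.h.p. for a suitable $A\in\mathcal A_n$.

**(I)** If $\alpha=n^{-\gamma}$ with $0\le\gamma<1$ fixed, then $\nu_{TS}$ has order $\log n$. Thus the linear convergence proved in [3] cannot be improved in this model.

**(II)** If $1/n\le\alpha\le1$, then $\nu_{GN}$ has order

$$Q=\frac{\log n}{\log(1/\alpha)+\sqrt{\log n}}. \tag{4}$$

For constant $\alpha$ this is $\sqrt{\log n}$.

**(III)** For fixed $N\ge1$, put

$$\gamma_N=\min_{0\le r\le N-1}\frac{1+2^{-r}}{N+1-r}. \tag{5}$$

There is a constant $C_N$ such that $\nu_{GN}\le N$ if $\alpha\le n^{-\gamma_N}(\log n)^{-C_N}$. Conversely, $\nu_{GN}>N$ for a suitable matrix if $\alpha n^{\gamma_N}\to\infty$.

The upper bounds are proved in Sect. 2 and the matching examples are constructed in Sect. 3.

## 2. The iterations after the switch

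Let $\Sigma=D(x^*)$. Replacing $A$ by $A\Sigma$ and $x$ by $\Sigma x$ preserves both iterations, the residuals and $\mathcal A_n$. After conditioning on $\Sigma$, we may therefore assume throughout this section that $x^*=a$, where the $a_i$ are independent and uniform on $[0,1]$. With probability at least $1-1/\log n$,

$$\min_i a_i\ge \frac1{n\log n}\ge n^{-2}. \tag{6}$$

We take $n$ large and write $e^j=x^j-a$. For a set $Z$, the vector $v_Z$ is $v$ with the components outside $Z$ replaced by zero. The notation $H_{I,J}$ for matrices is analogous.

If $\|D\|\le1$, then $\|(A-D)^{-1}\|\le1/3$. Also $f(x)=(A-D)(x-a)$ for some diagonal $D$ with $\|D\|\le1$. Hence $\|e^0\|\le\alpha/3$.

**Proposition 2.1.** *For every $A\in\mathcal A_n$, w.h.p. $\nu_{TS}(A,\alpha)=O(\log n)$. If $n\alpha\to0$, then w.h.p. $\nu_{TS}=\nu_{GN}=1$.*

*Proof.* Iteration (3) satisfies $\|y^j-a\|\le\|e^j\|/4$ and

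$$e^{j+1}=(A-D(y^j))^{-1}\big(|x^j|-a-D(y^j)e^j\big).$$

So $\|e^{j+1}\|\le\frac23\|e^j\|$. Once $\|e^j\|<\min a_i$, both $x^j$ and $y^j$ are positive, and the next step of either method is exact. Now use (6) and $P(\min a_i\le\alpha)\le n\alpha$. □

The rest of the section concerns (2). Put

$$W_j=\{i:x_i^j\le0\},\qquad P_j=\tfrac12(I-D(x^j)),\qquad G=2(A-I)^{-1}.$$

Thus $W_j$ is the set of wrong signs, and $\|G\|\le2/3$. Since $b=(A-I)a$, we have

$$e^{j+1}=-Gv^j,\qquad v^j=P_j(a+e^{j+1}). \tag{7}$$

The vector $v^j$ is supported in $W_j$. We also have $e^{j+1}=-2(A-D(x^j))^{-1}P_ja$, and $a_i\le|e_i^j|$ on $W_j$. Therefore

$$\|e^{j+1}\|\le\tfrac23\|a_{W_j}\|\le\tfrac23\|e^j\|. \tag{8}$$

In particular, $W_j=\emptyset$ implies $x^{j+1}=a$. Our first lemma localizes (8).

**Lemma 2.1.** *For a set $Z$, let $h_Z^j=(Gv^j_{Z^c})_Z$. Then*

$$\|e_Z^{j+1}\|\le\tfrac23\|a_{W_j\cap Z}\|+2\|h_Z^j\|.$$

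*Proof.* Let $P=(P_j)_{Z,Z}$ and $g=-GP(a+e^{j+1})-h_Z^j$. By (7), $g$ agrees with $e^{j+1}$ on $Z$. Hence $(I+GP)g=-GPa-h_Z^j$. The matrix

$$M=(I+GP)^{-1}G=2(A-I+2P)^{-1}$$

has norm at most $2/3$, and $(I+GP)^{-1}=I-MP$ has norm at most $5/3$. □

The next observation is in the spirit of Radzik's analysis of the discrete Newton method [10].

**Lemma 2.2.** *If nonempty sets $Y_0,\dots,Y_s$ satisfy $\|a_{Y_{j+1}}\|\le0.7\|a_{Y_j}\|$, then their union has at least $s+1$ elements.*

*Proof.* We have $\sum_{i>j}\|a_{Y_i}\|^2<\|a_{Y_j}\|^2$. So each $Y_j$ has an element that belongs to no later set. □

Let $R_t=\{i:a_i\le t\}$, and let $G^{(\tau)}$ be $G$ with all entries of modulus greater than $\tau$ replaced by zero. We use the matrix Chernoff bound [13, Theorem 5.1.1]: independent positive semidefinite $n\times n$ random matrices with $\|X_l\|\le\beta$ satisfy

$$E\Big\|\sum X_l\Big\|\le2\Big\|\sum EX_l\Big\|+\beta\log n. \tag{9}$$

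The following estimate for random submatrices is of a standard kind (see [12]). We include the proof.

**Lemma 2.3.** *If $0<t\le\tau^2\le1$, then $E\|G^{(\tau)}_{R_t,R_t}\|\le C\tau\log n$ for an absolute constant $C$.*

*Proof.* Write $H=G^{(\tau)}$ and $R=R_t$. The absolute row and column sums of $G-H$ are at most $1/\tau$, so $\|H\|\le2/\tau$. The rows and columns of $H$ have norm at most 1.

Fix a partition $(I,J)$ of the indices and let $X=H_{I,J\cap R}$. Applying (9) to $XX^T$ gives $E\|X\|^2\le8+\log n$. Applying it to the diagonal of $XX^T$ shows that the largest squared row norm $\beta$ of $X$ satisfies $E\beta\le2t+\tau^2\log n$. Now condition on $J\cap R$ and apply (9) to the rows in $I\cap R$. This gives

$$E\|H_{I\cap R,J\cap R}\|^2\le2t\,E\|X\|^2+(E\beta)\log n=O(\tau^2\log^2n).$$

The off-diagonal part of $H_{R,R}$ is four times the average of $H_{I\cap R,J\cap R}$ over all partitions. The diagonal part has norm at most $\tau$. □

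**Proposition 2.2.** *Let $1/n\le\alpha\le1$. For every $A\in\mathcal A_n$, w.h.p. $\nu_{GN}(A,\alpha)=O(Q)$, with an absolute constant.*

*Proof.* Fix $t$ with $n^{-2}\le t\le e^{-\sqrt{\log n}}$, and put $\tau=t^{1/4}$ and $s=\lceil6\log n/\log(1/t)\rceil$. We claim that, with probability $1-O(\log^{-2}n)$, every trajectory with $\|e^0\|\le t$ satisfies $\|e^{s+1}\|\le t^{7/6}$.

Join distinct indices $i,l$ if $|G_{il}|>\tau$ or $|G_{li}|>\tau$. This graph has maximum degree at most $\Delta=2t^{-1/2}$. Counting embedded plane trees shows that it has at most $n(4\Delta)^s$ connected sets of size $s$. The probability that one of them lies in $R_t$ is at most $n(8t^{1/2})^s\le1/n$. We may thus assume that all components of the graph induced on $R_t$ have fewer than $s$ elements.

Let $B$ be the part of $G_{R_t,R_t}$ that connects different components. It is obtained from $G^{(\tau)}_{R_t,R_t}$ by deleting diagonal blocks. By Lemma 2.3 and Markov's inequality, we may assume $\|B\|\le2\tau\log^3n\le t^{1/5}$.

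By (7) and (8), all $W_j$ lie in $R_t$ and $\|v^j\|\le2(2/3)^jt$. For a component $Z$ we have $h_Z^j=(Bv^j)_Z$. So the numbers $\eta_Z^2=\sum_j\|h_Z^j\|^2$ satisfy $\sum_Z\eta_Z^2\le8t^{12/5}$. Lemma 2.1 gives

$$E_{j+1}\le\tfrac23E_j+2\eta_Z,\qquad\text{where } E_j=\|a_{W_j\cap Z}\|.$$

Suppose $E_s>60\eta_Z$. Then $E_j>60\eta_Z$ for all $j\le s$, so $E_{j+1}\le0.7E_j$ for $j<s$. This contradicts Lemma 2.2. Hence $\|e^{s+1}\|\le\|a_{W_s}\|\le60\sqrt8\,t^{6/5}\le t^{7/6}$, as claimed.

Put $t_0=\min(\alpha,e^{-\sqrt{\log n}})$ and $t_{p+1}=t_p^{7/6}$. By (8), the error is at most $t_0$ after $O(Q)$ steps. Apply the claim to each of the $O(\log\log n)$ values $t_p\ge n^{-2}$. The total number of steps is $O(\sum_p\log n/\log(1/t_p))=O(Q)$. The error is then below $n^{-2}$, and by (6) one more step is exact. □

To find the exact exponents, we trace a wrong sign back through the signs that caused it. Fix an integer $K\ge0$. We write $X\lesssim Y$ if $X\le(\log n)^CY$ for large $n$, with $C$ depending only on $K$. A *dyadic* number is an integer power of 2.

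**Lemma 2.4.** *With high probability, (6) and the following statements hold for all dyadic $t\in[n^{-2},1]$.*

*(a) $\|G^{(\sqrt t)}_{R_t,R_t}\|\lesssim\sqrt t$. In each row of $G$, the number of columns $l\in R_t$ with an entry of modulus greater than $\sqrt t$ is $\lesssim1$.*

*(b) If $u\in[n^{-3},1]$, $\|w\|\le2$, and $w$ has at most $s\ge1$ nonzero components, then*

$$\#\{i\in R_t:|(Gw)_i|\ge u\}\lesssim s+t\|w\|^2/u^2.$$

*(c) For $0\le m\le K^2$,*

$$\sum_{i_0,\dots,i_m}\ \prod_{p=1}^mG_{i_{p-1}i_p}^2\prod_{l\in\{i_0,\dots,i_m\}}\frac1{a_l}\lesssim n,$$

*where each distinct index occurs only once in the last product.*

*Proof.* (a) A row of $G$ has at most $1/t$ entries of modulus greater than $\sqrt t$. By (9) for diagonal matrices, the largest row count in $R_t$ has expectation at most $2+\log n$. Combine this and Lemma 2.3 with Markov's inequality and a union bound over $t$.

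(b) It suffices to treat dyadic $u\ge n^{-3}/2$. Round $w$ towards zero to a vector $\hat w$ whose components are multiples of $n^{-5}$. Then $\|Gw-G\hat w\|\le u/2$, and there are at most $n^{7s}$ possible vectors $\hat w$. For a fixed one, the number $X$ of indices $i\in R_t$ with $|(G\hat w)_i|\ge u/2$ is binomial with mean $\sigma\le4t\|\hat w\|^2/u^2$. Since $Ee^X\le e^{2\sigma}$, we have $P(X\ge2\sigma+9s\log n)\le n^{-9s}$. Take a union bound over $\hat w,s,t,u$.

(c) Under (6) we may replace $1/a_l$ by $1/\max(a_l,n^{-2})$, whose mean is $1+2\log n$. The row sums of $(G_{il}^2)$ are at most 1. So the modified sum has expectation at most $n(1+2\log n)^{m+1}$, and Markov's inequality applies. □

We now work on the event of Lemma 2.4. Everything that follows is deterministic and holds for every trajectory with $\|f(x^0)\|\le\alpha$. For $0\le\theta\le K$ put

$$U_\theta=W_\theta\cup\dots\cup W_K,\qquad z_i^\theta=\Big(\sum_{j=\theta}^{K+1}(e_i^j)^2\Big)^{1/2},$$

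and let $U_{K+1}=\emptyset$. By (7) and (8),

$$\|z^\theta\|\le\alpha/2,\qquad a_i\le z_i^\theta,\qquad |v_i^j|\le2z_i^\theta\qquad(i\in U_\theta,\ \max(\theta-1,0)\le j\le K). \tag{10}$$

The next lemma says that a group of wrong signs cannot sustain itself.

**Lemma 2.5.** *For $1\le\theta\le K$ there are sets $U_\theta=Z_0\supset Z_1\supset\dots\supset Z_r=\emptyset$, with $r\lesssim1$, with the following property. For each $i\in Z_g\setminus Z_{g+1}$ there is a time $j\in[\theta-1,K]$ such that*

$$|(Gv^j_{Z_g^c})_i|\gtrsim z_i^\theta. \tag{11}$$

*Proof.* Write $z=z^\theta$, and let sums over $j$ run from $\theta-1$ to $K$. For $Z\subset U_\theta$, put $H_Z=(\sum_j\|h_Z^j\|^2)^{1/2}$. We have

$$\sum_j\|a_{W_j\cap Z}\|^2\le2\|z_Z\|^2.$$

Indeed, the term $j=\theta-1$ is at most $\|a_Z\|^2\le\|z_Z\|^2$, and the other terms are at most $\|e_Z^j\|^2$. Lemma 2.1 now gives $\|z_Z\|\le\frac{2\sqrt2}{3}\|z_Z\|+2H_Z$. Hence

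$$\|z_Z\|\le36H_Z. \tag{12}$$

Let $Z_{g+1}$ consist of those $i\in Z_g$ for which $\sum_j(Gv^j_{Z_g^c})_i^2\le(z_i/72)^2$. The other elements of $Z_g$ satisfy (11). With $Y=Z_g\setminus Z_{g+1}$, we obtain from (10)

$$H_{Z_{g+1}}\le\|z_{Z_{g+1}}\|/72+2\sqrt{K+1}\,\|z_Y\|.$$

By (12), $\|z_{Z_{g+1}}\|\le144\sqrt{K+1}\,\|z_Y\|$. So $\|z_{Z_g}\|$ decreases geometrically, at a rate depending only on $K$. As $n^{-2}\le z_i$ on $U_\theta$, the sets are empty after $O(\log n)$ rounds. □

We call $g$ the *generation* of an index $i\in Z_g\setminus Z_{g+1}$ at *stage* $\theta$.

**Lemma 2.6.** *Let $0\le k\le K$ and $U_k\ne\emptyset$. There are $m\le k^2$, nonempty sets $V_p\subset U_{\theta_p}$ and dyadic numbers $\mu_p\in[n^{-2},\alpha]$, for $0\le p\le m$, with the following properties.*

*(i) $V_p\subset R_{\mu_p}$, $|V_p|\mu_p^2\le\alpha^2$, and $\|a_{V_0}\|_1\gtrsim\|a_{U_k}\|_1$.*

*(ii) For $p\ge1$ there is a vector $w^p$ supported in $V_p$, with $\|w^p\|_\infty\le2\mu_p$, such that $|(Gw^p)_i|\gtrsim\mu_{p-1}$ for all $i\in V_{p-1}$.*

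*(iii) Each link $p\ge1$ is weak or strong. Weak means that $|(G^{(\sqrt t)}w^p)_i|\gtrsim\mu_{p-1}$ for all $i\in V_{p-1}$, where $t=\max(\mu_{p-1},\mu_p)$. Strong means that each $i\in V_{p-1}$ has some $l\in V_p$ with $|G_{il}|\mu_p\gtrsim\mu_{p-1}$.*

*(iv) Every sequence with $i_p\in V_p$ contains at least $k$ distinct indices other than $i_0$. If the $q$-th of these first appears at position $p$, then $\theta_p\ge k-q$.*

*Proof.* A *node* is a pair $(\theta,i)$ with $i\in U_\theta$. Its *type* records:

- the stage $\theta$, and whether $i\in U_{\theta+1}$;
- the dyadic number $\mu$ with $\mu/2<z_i^\theta\le\mu$;
- for $\theta\ge1$, the generation $g$ and a time $j$ from Lemma 2.5.

Let $\mathcal P_0$ be the partition of the nodes by type. It has $\lesssim1$ classes. We identify each class with its set of indices.

Suppose that $\mathcal P_d$ refines $\mathcal P_0$ and has $\lesssim1$ classes. Consider a node $(\theta,i)$ with $\theta\ge1$. The vector $v^j_{Z_g^c}$ in (11) is supported in $U_{\theta-1}\setminus Z_g$. This set is the disjoint union of the following classes of $\mathcal P_d$: those of stage $\theta$ and smaller generation, and those of stage $\theta-1$ that lie outside $U_\theta$. Hence one of these classes, say $V$, satisfies $|(Gv_V^j)_i|\gtrsim\mu$. Call it the *parent* of the node.

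Let $t$ be the larger of the dyadic numbers of the node and of its parent. Label the node weak if $|(G^{(\sqrt t)}v_V^j)_i|\ge\frac12|(Gv_V^j)_i|$, and strong otherwise. For a strong node, Lemma 2.4(a) shows that one term of $(Gv_V^j)_i$ has modulus $\gtrsim\mu$.

Define $\mathcal P_{d+1}$ by splitting the classes of $\mathcal P_0$ of positive stage according to parent and label. It again has $\lesssim1$ classes. We perform only $k^2$ such refinements.

Let $V_0$ be the class of stage $k$ in $\mathcal P_{k^2}$ for which $\|a_{V_0}\|_1$ is largest. Let $V_p\in\mathcal P_{k^2-p}$ be the common parent of the nodes of $V_{p-1}$, and put $w^p=v^j_{V_p}$, where $j$ is their common time. Stop at stage 0 or at $p=k^2$. Properties (i)–(iii) follow from the construction and (10).

At each link, the stage either stays the same or drops by one. A drop from $\theta$ to $\theta-1$ produces a new index, because the new set lies outside $U_\theta$ and all previous sets lie inside it. This proves the second assertion of (iv), and also the first if stage 0 is reached. Otherwise there are $k^2+1$ sets in at most $k$ stages, so $k+1$ of them have the same stage. Their generations differ, so they are disjoint. □

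The following inequality is the source of the exponents (5).

**Proposition 2.3.** *Put $\lambda_\theta=\min(\alpha,\|a_{U_\theta}\|_1)$. On the event of Lemma 2.4, for $0\le k\le K$,*

$$\|a_{U_k}\|_1\lesssim n\alpha^2\lambda_0\lambda_1\cdots\lambda_{k-1}. \tag{13}$$

*Proof.* Assume $U_k\neq\emptyset$, take the sets of Lemma 2.6, and put $\Lambda_p=\max(1,|V_p|\mu_p/\alpha)$. We first show that

$$\Lambda_{p-1}\lesssim\Lambda_p\ \text{ for every link},\qquad \Lambda_{p-1}\lesssim\Lambda_p^{1/2}\ \text{ for a weak link}. \tag{14}$$

Write $s,\mu$ for $|V_p|,\mu_p$ and $s',\mu'$ for $|V_{p-1}|,\mu_{p-1}$. We have $\|w^p\|^2\le4s\mu^2\le4\alpha^2$. By (ii) and Lemma 2.4(b), $s'\lesssim s+\alpha^2/\mu'$. If $s'\mu'\lesssim\alpha^2$, then $\Lambda_{p-1}\lesssim1$ and (14) holds. So assume $s'\lesssim s$.

Property (ii) gives $s'\mu'^2\lesssim s\mu^2$. Multiplying the last two estimates yields $s'\mu'\lesssim s\mu$, which is the first part of (14). For a weak link, Lemma 2.4(a) gives $s'\mu'^2\lesssim t\alpha^2$. If $t=\mu'$, then again $s'\mu'\lesssim\alpha^2$. If $t=\mu$, then $(s'\mu')^2\lesssim s\mu\alpha^2\le\alpha^2\Lambda_p$. This proves (14).

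Since $1+\frac12+\frac14+\dots=2$, it follows from (14) and (i) that

$$\prod_{p\ \mathrm{weak}}\Lambda_p\lesssim\Lambda_m^2\le\alpha^2/\mu_m^2. \tag{15}$$

Next, given $i_0\in V_0,\dots,i_{p-1}\in V_{p-1}$, define weights on $V_p$ by

$$\omega_p(l)=\begin{cases}1,& l\in\{i_0,\dots,i_{p-1}\},\\ \lambda_{\theta_p}/a_l,&\text{otherwise.}\end{cases}$$

These weights are at least 1. For a strong link, therefore,

$$\sum_{l\in V_p}G_{i_{p-1}l}^2\,\omega_p(l)\gtrsim\mu_{p-1}^2/\mu_p^2. \tag{16}$$

For any link,

$$\sum_{l\in V_p}\frac1{\omega_p(l)}\le m+\frac{\|a_{V_p}\|_1}{\lambda_{\theta_p}}\le m+\Lambda_p.$$

Also $\mu_{p-1}\lesssim\mu_p\sum_{l\in V_p}|G_{i_{p-1}l}|$ by (ii). By the Cauchy–Schwarz inequality, a weak link satisfies (16) with the right side divided by $\Lambda_p$.

Consider the sum

$$\mathcal S=\sum_{i_0\in V_0,\dots,i_m\in V_m}\frac1{a_{i_0}}\prod_{p=1}^mG_{i_{p-1}i_p}^2\,\omega_p(i_p).$$

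Summing successively over $i_m,\dots,i_1$ and using (15), we get

$$\mathcal S\gtrsim\sum_{i\in V_0}\frac{\mu_0^2}{a_i\alpha^2}\ge\frac{\|a_{V_0}\|_1}{\alpha^2}\gtrsim\frac{\|a_{U_k}\|_1}{\alpha^2}.$$

On the other hand, $\lambda_\theta$ is nonincreasing in $\theta$ and at most 1. By (iv), the factors $\lambda_{\theta_p}$ in any term of $\mathcal S$ have product at most $\lambda_{k-1}\cdots\lambda_0$. Lemma 2.4(c) then gives $\mathcal S\lesssim n\lambda_0\cdots\lambda_{k-1}$. The two bounds on $\mathcal S$ prove (13). □

The upper bound in (III) now follows.

**Proposition 2.4.** *For each $N\ge1$ there is $C_N$ with the following property. If $\alpha\le n^{-\gamma_N}(\log n)^{-C_N}$, then for every $A\in\mathcal A_n$, w.h.p. $\nu_{GN}(A,\alpha)\le N$.*

*Proof.* Take $K=N-1$, and let $r$ attain the minimum in (5). Write $\psi_k$ for the right side of (13). Since $\lambda_j\le\alpha$, we have $\psi_{K-r}\le n\alpha^{N+1-r}$. By (13), $\psi_{k+1}=\psi_k\lambda_k\lesssim\psi_k^2$. Hence

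$$\|a_{W_{N-1}}\|_1\lesssim\psi_K\lesssim\big(n\alpha^{N+1-r}\big)^{2^r}\le n^{-1}(\log n)^{-C_N}.$$

The implied powers of $\log n$ do not depend on $\alpha$. For sufficiently large $C_N$, (6) forces $W_{N-1}=\emptyset$, so $x^N=a$. □

## 3. Extremal examples

We return to $x^*$ uniform on $[-1,1]^n$. The first example shows that a single small component of $x^*$ can delay iteration (3).

**Example 3.1.** Let $A$ be block diagonal with $\lfloor n/2\rfloor$ copies of

$$B=\begin{pmatrix}-3&3\\3&3\end{pmatrix},$$

and with a last diagonal entry 5 if $n$ is odd. Since $B$ is symmetric and $B^2=18I$, we have $A\in\mathcal A_n$.

**Proposition 3.1.** *For this matrix, w.h.p.*

$$\nu_{TS}(A,\alpha)\ge\log_9\frac{n\alpha}{15\log n},\qquad \nu_{GN}(A,\alpha)\le3.$$

*Proof.* With high probability, some block has a solution $a=(a_1,a_2)^T$ with $0<a_1\le(\log n)/n$ and $a_2>0$. Start all other blocks at their solutions. In this block consider $x=a+\epsilon u$, where $u=(-2,3)^T$ and $\epsilon\ge a_1$. Then $x_1<0<x_2$, and

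$$f(x)=\begin{pmatrix}13\epsilon+2a_1\\0\end{pmatrix},\qquad y=a+\frac16\begin{pmatrix}\epsilon+2a_1\\5\epsilon-2a_1\end{pmatrix}>0.$$

Because $(B-I)u=(17,0)^T$, the next iterate of (3) is $a+\epsilon'u$ with

$$\epsilon'=(4\epsilon-2a_1)/17\ge\epsilon/9.$$

If $n\alpha\le15\log n$, the lower bound is trivial. Otherwise start with $\epsilon=\alpha/15$, so that $\|f(x^0)\|\le\alpha$. The solution is not reached while $9^{-j}\alpha/15\ge(\log n)/n$.

For method (2), apply (8) and Lemma 2.2 in each block. They give $W_2=\emptyset$, and hence $x^3=x^*$. □

Propositions 2.1 and 3.1 prove (I). The predicted signs $D(y^j)$ in this example are correct throughout the delay, so better sign prediction would not remove it.

The next construction passes wrong signs from one layer of unknowns to the next. Its one-dimensional layers resemble the shift examples of [5]. Wider layers let one wrong sign act on many components at once.

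**Example 3.2.** Take $k\ge0$, a width $L$, and numbers $\alpha=\delta_{-1}\ge\delta_0\ge\dots\ge\delta_k>0$. Assume that each $d_j=(\delta_{j-1}/\delta_j)^2$ is a power of two dividing $L$, and that $d_j\delta_j\le1$. Let $H_j$ be the orthogonal $L\times L$ block diagonal matrix whose blocks are normalized Hadamard matrices of order $d_j$. Their entries are $\pm d_j^{-1/2}$.

Divide $(k+2)L$ unknowns into layers $-1,0,\dots,k$ of size $L$. Let $S$ have the block $H_j/8$ in position $(j,j-1)$ for $0\le j\le k$, and zero blocks elsewhere. A *start* is a vector $r$ whose only nonzero component equals $\alpha$ and lies in layer $-1$. Define

$$x^0=x^*+S(|x^0|-|x^*|+r),\qquad x^{j+1}=x^*+S\big(D(x^j)x^{j+1}-|x^*|\big). \tag{17}$$

If $S$ were invertible, these would be the Newton iterates for $A=S^{-1}$ from the point with $f(x^0)=r$. Let $X_j$ be the set of indices in layer $j$ at which $x^j$ and $x^*$ have different signs.

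**Lemma 3.1.** *Let $p$ be the probability that $X_k\ne\emptyset$ for some start. For $n\ge(k+2)L$ there is $A\in\mathcal A_n$ such that*

$$P\big(\nu_{GN}(A,\alpha)\ge k+2\big)\ge1-(1-p)^{\lfloor n/((k+2)L)\rfloor}-1/n.$$

*Proof.* Form an $n\times n$ block diagonal matrix $S'$ from as many copies of $S$ as possible, padded with zeros. The copies use independent components of $x^*$. For $0<\eta<1/8$, the matrix $S'+\eta I$ is invertible and $A=(S'+\eta I)^{-1}$ belongs to $\mathcal A_n$.

At $\eta=0$, each component of each iterate in (17) is the corresponding component of $x^*$ plus a function of earlier layers. It is therefore almost surely nonzero. By continuity, the sign patterns of $x^0,\dots,x^k$, for all of the finitely many starts, are almost surely unchanged for sufficiently small $\eta$. Choose $\eta$ so that this holds with probability at least $1-1/n$. Finally, a wrong sign in $x^k$ implies $x^{k+1}\ne x^*$. □

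We now estimate $p$. By induction in (17), layer $i$ of $x^j$ is exact whenever $j>i$. Consequently the error of $x^j$ in layer $j$ is

$$\tfrac18H_0r\quad(j=0),\qquad -\tfrac14H_j|x^*|_{X_{j-1}}\quad(j\ge1). \tag{18}$$

Call a start *alive at* $j\ge0$ if it is alive at $j-1$, the set $X_j$ consists of one index $i$, and $8^{-j-2}\delta_j\le|x_i^*|\le\delta_j$. Every start is alive at $-1$.

Suppose that a start is alive at $j-1$, and condition on the earlier layers. The error (18) has exactly $d_j$ nonzero components. They have a common modulus $\beta$ with $2\cdot8^{-j-2}\delta_j\le\beta\le\delta_j/4$. Each of these components independently has a wrong sign with probability $\beta/2$. It has a wrong sign and $|x_i^*|\ge\beta/2$ with probability $\beta/4$. So the conditional probability of being alive at $j$ is at least

$$d_j\frac\beta4\Big(1-\frac\beta2\Big)^{d_j-1}\ge8^{-j-3}d_j\delta_j. \tag{19}$$

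**Proposition 3.2.** *There is an absolute constant $c>0$ such that, for $1/n\le\alpha\le1$, some $A\in\mathcal A_n$ satisfies $\nu_{GN}(A,\alpha)\ge cQ$ w.h.p.*

*Proof.* We may assume $cQ\ge1$. Take $L=1$, all $\delta_j=\alpha$, and $k+1=\lfloor cQ\rfloor$. By (19),

$$\log(1/p)\le(k+1)\log(1/\alpha)+O\big((k+1)^2\big).$$

By (4), both $Q\log(1/\alpha)$ and $Q^2$ are at most $\log n$. So $p\ge n^{-1/2}$ for small $c$, and Lemma 3.1 applies. □

**Proposition 3.3.** *Fix $N\ge1$. If $\alpha\le1$ and $\alpha n^{\gamma_N}\to\infty$, then some $A\in\mathcal A_n$ satisfies $\nu_{GN}(A,\alpha)>N$ w.h.p.*

*Proof.* The exponent $\gamma_N\le1$ is rational, and $\nu_{GN}$ is nondecreasing in $\alpha$. After decreasing $\alpha$ by a bounded factor, we may assume that $\alpha=L^{-\gamma_N}$ with $\alpha$ and $L$ dyadic. Then $L=o(n)$. Put $k=N-1$ and

$$\phi_0=L\alpha^2,\qquad \delta_j=\min(\alpha,\phi_j),\qquad \phi_{j+1}=\phi_j\delta_j.$$

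Since $\phi_{j+1}=\min(\alpha\phi_j,\phi_j^2)$, induction gives

$$\phi_j=\min_{0\le r\le j}\big(L\alpha^{j+2-r}\big)^{2^r}.$$

By (5), $\phi_k=1/L\le\alpha$. Let $m\le k$ be the first index with $\phi_m\le\alpha$. Then

$$\delta_j=\alpha\ \ (j<m),\qquad \delta_m=L\alpha^{m+2}\ge\alpha^2,\qquad \delta_j=\delta_{j-1}^2\ \ (j>m).$$

It follows that $d_j=1$ for $j<m$, that $d_m\delta_m\le1$, and that $d_j\delta_j=1$ for $j>m$. All these numbers are dyadic, and $d_j\le1/\delta_j\le L$. So Example 3.2 applies.

In the rest of the proof, $c$ denotes positive constants depending only on $N$. Divide the $L$ starts into $L/d_m$ groups according to the blocks of $H_m$. Up to layer $m$, different groups involve disjoint components of $x^*$. Within a group, the $d_m$ starts are alive at $m-1$ independently, each with probability at least $c\alpha^m$ by (19). Hence the group contains a start that is alive at $m$ with probability at least

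$$c\min(1,d_m\alpha^m)\,d_m\delta_m.$$

The sum of these bounds over the independent groups is

$$c\min\big(L\delta_m,\ L\alpha^{m+2}/\delta_m\big)=c.$$

So with probability at least $c$, some start is alive at $m$. Choose one using only the layers up to $m$. By (19), it stays alive through each later layer with conditional probability at least $c$. Thus $p\ge c$. Since $n/L\to\infty$, Lemma 3.1 finishes the proof. □

Propositions 2.2 and 3.2 prove (II), and Propositions 2.4 and 3.3 prove (III). Table 1 lists the first exponents. For iteration (3), the exponent is 1 for every $N$, by Propositions 2.1 and 3.1.

**Table 1.** *Critical exponents $\gamma$ of the tolerance $\alpha=n^{-\gamma}$ for termination within $N$ steps.*

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Method (2) | 1 | 2/3 | 1/2 | 3/8 | 3/10 | 1/4 | 5/24 | 5/28 |
| Method (3) | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

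## 4. Conclusion

For a uniformly random solution, and in the worst case over matrices with $\|A^{-1}\|<1/4$ and over switching points, we have determined how early the two-step algorithm can switch. With its own second stage, a bounded number of steps requires a tolerance of about $1/n$, at which about one step suffices anyway. With the generalized Newton method as second stage, every fixed power $\alpha=n^{-\gamma}$ with $\gamma>0$ gives a bounded number of steps, and a constant tolerance gives $\Theta(\sqrt{\log n})$. These statements concern exact termination. They do not conflict with the floating point experiments of [3], which use random matrices and a fixed stopping tolerance. We have not determined whether the logarithmic factor in Proposition 2.4 can be removed for $N\ge2$.
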